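\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Ranked Micro-Objects: A Near-Linear Approximation Scheme for Parameterized Matching with Mismatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameterized distance between two strings is their Hamming distance under the best one-to-one renaming of the symbols. Over large alphabets, the known algorithms for finding this distance between a pattern of length $m$ and every window of a text of length $n$ take $\Omega(nm)$ time. Ordinary Hamming distances can be found much faster, and it has been asked whether the renaming really makes the problem harder. We answer this question for both approximate and exact computation. For every fixed $\varepsilon>0$, we estimate all the distances with relative error $\varepsilon$ in randomized time $O(n\log^8 n)$, over any alphabet and with no bound on the number of mismatches. The algorithm treats the pattern and a window as two clusterings. It uses a random-rank transformation, evaluated by convolutions, to measure how far each class is from being identical to a cluster. For exact computation over $\sigma=m^{\Omega(1)}$ symbols, we show that the known bound $n\cdot\min(\sigma^2,m)^{1+o(1)}$ is optimal under the Orthogonal Vectors Hypothesis.
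\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{parameterized matching}, a pattern occurs in a text if some window of the text can be obtained from it by a one-to-one renaming of its symbols. Baker \cite{Baker} introduced this notion to find duplicated program code whose identifiers had been changed, and it has since been applied to image processing and computational biology \cite{HLS}. Copies are seldom perfect, so one also wants to know how many mismatches remain under the best renaming. This number is the \emph{parameterized distance} \cite{AEL,HLS}. The best renaming may change completely from one window to the next.

Without renaming, the task is the text-to-pattern Hamming distances problem. For a text of length $n$ and a pattern of length $m$ over any alphabet, it can be solved exactly in time $O(n\sqrt{m\log m})$ \cite{Abrahamson}, and the exponent of $m$ was recently lowered below $1/2$ \cite{FJPU}. Approximation schemes running in near-linear time have been available since the work of Karloff \cite{Karloff}; see \cite{Uznanski} for the latest one.

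No comparable result is known for parameterized distances. The existing algorithms are fast when the distances are small \cite{HLS}, when the alphabet is small \cite{Saha}, or when the strings have few runs \cite{AEL,AEJ}. In general, none of them beats the $\Omega(nm)$ cost of examining each window separately, and we know of no earlier algorithm that does so even with a constant-factor error. Saha, Kaowsar, Siyam and Rahman \cite[Section~4]{Saha} ask whether the dependence on the alphabet size $\sigma$ can be removed, as it can for Hamming distances, or whether the renaming makes the problem harder.

We approach this question through cluster validation. A string partitions its positions into clusters, and the parameterized distance is the clustering error between two such partitions. Rosales-M\'endez and Ram\'irez-Cruz \cite{MOCICE} compare biclusterings without matching clusters to classes. They replace each bicluster by a set of object--feature pairs, called \emph{micro-objects}, and they combine pairwise co-occurrence scores with an index of how close a cluster is to being identical to a class. Following them, we score each class without a matching. We use pairs that resemble micro-objects, taking as the feature of a position a random rank within its cluster. The resulting scores can be handled for all windows at once.

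Our main result (Theorem~\ref{th:main}) is a randomized algorithm that estimates all parameterized distances with relative error $\varepsilon$ in time
$$2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\, n\log^8 n .$$
Thus, at any fixed accuracy, renaming costs at most polylogarithmic factors. For exact computation the answer is the opposite. Under the Orthogonal Vectors Hypothesis, the quadratic dependence on $\sigma$ in \cite{Saha} cannot be improved, and $nm^{1-o(1)}$ time is needed once $\sigma\ge\sqrt m$ (Theorem~\ref{th:lower}).

Section~\ref{sec:related} fixes the notation and reviews the relevant algorithms and measures. Section~\ref{sec:proposal} gives the algorithm, its analysis and the lower bound, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Background and previous work}
\label{sec:related}

Let $P[1..m]$ be the pattern and $T[1..n]$ the text, with $m\le n$. Every symbol is either \emph{static} or a \emph{parameter}. A \emph{renaming} is a bijection of the alphabet that fixes the static symbols. For $0\le i\le n-m$, let $\delta_i$ be the least Hamming distance between the window $T[i+1..i+m]$ and a renamed copy of $P$. We omit the index $i$ when the window is fixed.

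We regard $O=\{1,\ldots,m\}$ as a set of objects. Each symbol $a$ of the pattern defines a \emph{cluster}, and each symbol $b$ of the text defines a possibly empty \emph{class}:
$$G_a=\{x\in O: P[x]=a\},\qquad C_b=\{x\in O: T[i+x]=b\}.$$
We write
$$w(a,b)=|G_a\cap C_b|,\qquad \ell(a,b)=\max(|G_a|,|C_b|),$$
so that $|G_a\sd C_b|\ge \ell(a,b)-w(a,b)$. The \emph{type} $t(a)$ of a symbol is $a$ itself if $a$ is static, and $*$ otherwise. A pair $(a,b)$ is \emph{admissible} if $t(a)=t(b)$. The symbols of the pattern and those of the window form the two sides of a bipartite graph, whose edges are the admissible pairs. Every matching $M$ of this graph extends to a renaming, and so, as observed in \cite{HLS},
\begin{equation}
\label{eq:delta}
\delta=\min_M \cost(M),\qquad \cost(M)=m-\sum_{(a,b)\in M}w(a,b).
\end{equation}
Without static symbols, $\delta/m$ is the measure known as \emph{Clustering Error} \cite{PM}. We denote the partner of $b$ in $M$ by $M(b)$, and we put $G_{M(b)}=\emptyset$ if $b$ is unmatched.

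Our model is a RAM with $O(\log n)$-bit words that draws uniform integers from polynomially bounded ranges in constant time. After sorting, the symbols are integers of size $O(n)$. For polynomially bounded integer sequences $\alpha$ and $\beta$, the sums $\sum_{x\in O}\alpha(i+x)\beta(x)$ for all $i$ form one \emph{convolution}, which takes $O(n\log n)$ time.

Hazay, Lewenstein and Sokol \cite{HLS} find the windows with $\delta_i\le k$ in time $O(nk^{1.5}+mk\log m)$. Saha et al.\ \cite{Saha} obtain all the numbers $w(a,b)$ from $O(\sigma^2)$ convolutions and then solve Eq.~\ref{eq:delta} for each window. One may instead read each window in full \cite{AEJ}. With almost-linear minimum-cost flow \cite{flow}, the better of the last two methods takes time $n\cdot\min(\sigma^2,m)^{1+o(1)}$, up to logarithmic factors.

Three simpler quantities suggest themselves as substitutes for $\delta$. The first is the number of mismatches under the best many-to-one renaming, as in \emph{function matching} \cite{function}. The second is the Hamming distance between Baker's encodings \cite{Baker}, which replace each parameter by the distance to its previous occurrence, or by $0$ if there is none. The third is the number of pairs of positions that lie together in exactly one of the two partitions, as in Rand's index. Table~\ref{tab:proxies} shows that none of them is proportional to $\delta$ within a factor $o(m)$.

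\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c}
Pattern & Window & $\delta$ & Function & Encoding & Pairs\\
\hline
$a^rb^r$ & $c^{2r}$ & $r$ & $0$ & $1$ & $r^2$\\
\hline
$a^{2r}$ & $c^{2r-1}d$ & $1$ & $1$ & $1$ & $2r-1$\\
\hline
$a_1a_1\cdots a_ra_r$ & $c_1c_2\cdots c_{2r}$ & $r$ & $r$ & $r$ & $r$\\
\hline
\end{tabular}
\caption{The parameterized distance and three substitutes, for $m=2r$. All symbols are parameters.}
\label{tab:proxies}
\end{table}

The measure MOCICE-BCubed F$_1$ \cite{MOCICE} has three components. The BCubed scores \cite{Bagga} give each object unit weight; in particular, the precision of $x\in G_a\cap C_b$ is $w(a,b)/|G_a|$. The Cluster Identity Index \cite{CICE} is built from the best Jaccard coefficient between a cluster and a class. The micro-objects transformation, due to Patrikainen and Meil\u{a} \cite{PM}, replaces a set of objects and a set of features by their Cartesian product. We use an unnormalized counterpart of the index, the \emph{identity defect}
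\begin{equation}
\label{eq:defect}
D(b)=\min\Big(|C_b|,\ \min_{a:\,t(a)=t(b)}|G_a\sd C_b|\Big).
\end{equation}
If $\Phi$ is the best Jaccard coefficient between a nonempty $C_b$ and a cluster of its type, then $D(b)$ lies between $|C_b|(1-\Phi)$ and twice this value.

Several other tools are borrowed. Amir et al.\ \cite{function} test exact function matching with a randomized convolution, and they obtain exact parameterized matching by also counting distinct symbols. Our vectors can be seen as a quantitative extension of these two tests. Heavy-tailed multipliers and their products come from $\ell_1$ sketching \cite{Indyk,IM}. Our final estimator follows priority and precision sampling \cite{DLT,AKO}, and it identifies items bit by bit as in \cite{CM}. Matchings are built by the auction method \cite{DGS}, whose use with few rounds is studied in \cite{ALT}, and are simulated locally in the manner of \cite{PR,NO}. We prove the versions of these tools that we need.

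The lower bound uses the \emph{Orthogonal Vectors Hypothesis} (OVH) in moderate dimension. It states that, for every $\gamma>0$, no randomized algorithm decides in time $N^{2-\gamma}d^{O(1)}$ whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each set. Its failure would give an algorithm with running time $(2-\Omega(1))^\nu$, times a polynomial, for CNF satisfiability with $\nu$ variables and unrestricted clause width \cite{Williams}. The recently announced algorithms for bounded width are not known to achieve this \cite{afterETH}.

\section{Our proposal}
\label{sec:proposal}

We will write the cost of a nearly optimal matching as a sum over \emph{items}, and estimate this sum by sampling. An item is either a position of $O$ or a symbol of the text. The set ${\cal I}$ of items has size at most $2n$. Uniform sampling is useless when $\delta$ is much smaller than $m$, so we first construct vectors that point to the items responsible for the errors.

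We begin by relating the identity defect to the distance. An admissible pair is \emph{solid} if $w(a,b)\ge\frac23\ell(a,b)$. Part (i) below is similar in spirit to \cite[Lemma~3.7]{Saha}.

\begin{theorem}\label{th:defect}
The following hold for every window.
\begin{enumerate}[(i)]
\item $\delta/2\le\sum_b D(b)\le2\delta$.
\item Some optimal matching contains all solid pairs.
\item If $(a,b)$ is solid, then $D(b)=|G_a\sd C_b|$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any matching $M$, we have $\sum_b|C_b\setminus G_{M(b)}|=\cost(M)$ and $\sum_b|G_{M(b)}\setminus C_b|\le\cost(M)$. Hence
\begin{equation}
\label{eq:symdiff}
\sum_bD(b)\le\sum_b|G_{M(b)}\sd C_b|\le2\,\cost(M),
\end{equation}
which gives the upper bound in (i). For the lower bound, the admissible pairs with $w(a,b)>\ell(a,b)/2$ form a matching $M_0$. If $b$ is unmatched in $M_0$, then $D(b)\ge|C_b|/2$. If $(a,b)\in M_0$, then no cluster meets $C_b$ in more positions than $G_a$ does, so $D(b)\ge|C_b\setminus G_a|$. Thus $\cost(M_0)\le2\sum_bD(b)$.

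The solid pairs belong to $M_0$, so they form a matching. Each of them satisfies
\begin{equation}
\label{eq:solid}
|G_a\sd C_b|\le2\ell(a,b)-2w(a,b)\le w(a,b).
\end{equation}
Inserting a missing solid pair $(a,b)$ into a matching displaces only non-solid pairs, of total weight at most $|G_a\sd C_b|$. By Eq.~\ref{eq:solid} the cost does not increase, and (ii) follows. Finally, both $C_b$ and $G_{a'}\sd C_b$, for $a'\ne a$, contain $G_a\cap C_b$. So Eq.~\ref{eq:solid} also gives (iii).
\end{proof}

We now define the \emph{ranked micro-objects transformation}. Independently for each cluster $G_a$, number its positions $1,\ldots,|G_a|$ in a uniformly random order, and let $\rho(x)$ be the rank given to $x$. The \emph{feature} of $x$ is $\varphi(x)=(t(P[x]),\rho(x))$. It does not depend on the window. We compare the multiset of micro-objects $(T[i+x],\varphi(x))$, $x\in O$, with the set
$$\bigcup_b\ \{b\}\times F_b,\qquad\text{where } F_b=\{(t(b),s):1\le s\le|C_b|\}.$$
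The two coincide if $\delta=0$. Their difference at the symbol $b$ is the vector $z_b$ given by
\begin{equation}
\label{eq:z}
z_b(\psi)=|\{x\in C_b:\varphi(x)=\psi\}|-\mathbf 1[\psi\in F_b].
\end{equation}
For each type, the ranks involved are bounded by the largest number of occurrences, in $P$ or in $T$, of a symbol of that type. So at most $2n$ features $\psi$ are needed over all windows.

The definition of $z_b$ does not refer to the cluster closest to $C_b$. The key fact is that $z_b$ nevertheless measures the distance to that cluster.

\begin{theorem}\label{th:micro}
For every window and every $b$, we always have $\|z_b\|_1\le2D(b)$. Moreover, $\E\|z_b\|_1\ge D(b)/3$.
\end{theorem}

\begin{proof}
Throughout the proof, $a$ ranges over the pattern symbols of type $t(b)$. The entries of $z_b$ sum to zero. Its negative entries equal $-1$ and correspond to the features of $F_b$ that no position of $C_b$ carries. So $\|z_b\|_1$ is twice the number of these missing features, and there are at most $|C_b|$ of them. For any $a$, the positions of $G_a\cap C_b$ carry $w(a,b)$ distinct features, of which at most $\ell(a,b)-|C_b|$ lie outside $F_b$. Hence at most $\ell(a,b)-w(a,b)\le|G_a\sd C_b|$ features are missing. This proves the upper bound.

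For the lower bound, put $q_a=w(a,b)/|G_a|$, and let $X_s$ be the number of positions of $C_b$ with feature $(t(b),s)$. For fixed $s$, this is a sum of independent Bernoulli variables with means $q_a$, one for each $a$ with $|G_a|\ge s$. Let $G^*$ be a largest cluster among those with $q_a>1/2$, and let $q$ be its value of $q_a$. If there is no such cluster, put $G^*=\emptyset$. Define
$$\mu_s=\sum_{a:\ |G_a|\ge s,\ G_a\ne G^*}q_a,\qquad
e_s=\begin{cases}\mu_s+1-q&\text{if } s\le|G^*|,\\ \mu_s&\text{if } s>|G^*|.\end{cases}$$
We claim that both $\E X_s$ and $\E|X_s-1|$ are at least $e_s/3$.

Suppose first that $s>|G^*|$. Then $\E X_s=e_s$, and all the means involved are at most $1/2$. Therefore
$$\Pr[X_s=1]\le\Pr[X_s\text{ is odd}]=\frac12\Big(1-\prod_{a:\,|G_a|\ge s}(1-2q_a)\Big)\le\frac12,$$
and $\E|X_s-1|\ge\max(1/2,\,e_s-1)\ge e_s/3$.

Suppose now that $s\le|G^*|$. Then $\E X_s=\mu_s+q\ge e_s$. Conditioning on the Bernoulli variable of $G^*$ gives
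$$\E|X_s-1|\ge q\mu_s+(1-q)\max(0,1-\mu_s).$$
For $\mu_s\ge1$, the right-hand side is at least $\mu_s/2\ge(\mu_s+1/2)/3\ge e_s/3$. For $\mu_s=0$ it equals $e_s$. On $[0,1]$, both it and $e_s$ are affine in $\mu_s$, so the claim holds there too.

The entry $z_b(t(b),s)$ is either $X_s$ or $X_s-1$, and the choice does not depend on the ranks. In addition, each of the $u$ positions of $C_b$ whose pattern symbol has a type other than $t(b)$ contributes one to $\|z_b\|_1$. Since $u+\sum_s\mu_s=|C_b\setminus G^*|$ and $\sum_s(e_s-\mu_s)=|G^*\setminus C_b|$, we obtain
$$\E\|z_b\|_1\ge u+\frac13\sum_se_s\ge\frac13|G^*\sd C_b|\ge\frac13D(b),$$
as required.
\end{proof}

Next we compress each $z_b$ into one number. Let $\Lambda=\lceil\log_2(4n)\rceil$. A \emph{priority} is a random $W\in\{1,2,4,\ldots,2^\Lambda\}$ with $\Pr[W\ge2^j]=2^{-j}$ for $0\le j\le\Lambda$. It satisfies
\begin{equation}
\label{eq:priority}
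\E W=1+\frac\Lambda2\le\Lambda,\qquad \Pr[W\ge\lambda]\ge\min\Big(1,\frac1{2\lambda}\Big)\quad\text{for } 0<\lambda\le2^\Lambda.
\end{equation}
A \emph{multiplier vector} $g$ has independent entries, each a priority times an independent uniform sign. For every fixed integer vector $z$,
\begin{equation}
\label{eq:mult}
\begin{gathered}
\E|\langle g,z\rangle|\le\Lambda\|z\|_1,\\
\Pr\big[|\langle g,z\rangle|\ge\lambda\big]\ge1/6\quad\text{for } 0<\lambda\le\min(\|z\|_1,2^\Lambda).
\end{gathered}
\end{equation}
The first bound is immediate. For the second, the independent events $|g_jz_j|\ge\lambda$ have probabilities summing to at least $1/2$, by Eq.~\ref{eq:priority}. So one of them occurs with probability at least $1-e^{-1/2}>1/3$. Fix the priorities, the first such $j$, and all other signs. One of the two signs of $g_j$ then gives $|\langle g,z\rangle|\ge\lambda$.

To draw a \emph{witness}, we choose the following independently: the ranks $\rho$, a multiplier vector $g$ indexed by the features, a uniform bit $h(b)$ for each text symbol, and a uniform position $\pi(x)\in G_{P[x]}$ for each $x\in O$. These choices define a vector $v_i\in\mathbb Z^{\cal I}$ for every window, namely
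\begin{equation}
\label{eq:witness}
v_i(b)=\langle g,z_b\rangle,\qquad v_i(x)=h(T[i+x])-h(T[i+\pi(x)]).
\end{equation}
The vectors are never written out. We need only the following conditions.

\begin{enumerate}[{A}.1-]
\item \textit{Sensitivity}: For every text symbol $b$, $\Pr[|v_i(b)|\ge D(b)/6]\ge1/72$. For every $x\in G_a\cap C_b$, $\Pr[|v_i(x)|=1]=\frac12\big(1-w(a,b)/|G_a|\big)$, which is half the BCubed precision loss of $x$.
\item \textit{Small mass}: $\E\|v_i\|_1\le5\Lambda\delta_i$.
\item \textit{Fast evaluation}: Given $c\in\mathbb Z^{\cal I}$ with polynomially bounded entries, the numbers $\langle c,v_i\rangle$ for all $i$ can be computed in $O(n\log n)$ total time.
\end{enumerate}

\begin{theorem}\label{th:witness}
The witness satisfies conditions A.1 to A.3.
\end{theorem}

\begin{proof}
For A.1 we may assume $D(b)>0$. Let $p=\Pr[\|z_b\|_1\ge D(b)/6]$. Theorem~\ref{th:micro} gives $D(b)/3\le D(b)/6+2pD(b)$, so $p\ge1/12$. The first statement now follows from Eq.~\ref{eq:mult}. The second holds because $\pi(x)\notin C_b$ with probability $1-w(a,b)/|G_a|$, and $h$ separates two distinct symbols with probability $1/2$.

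For A.2, Theorems~\ref{th:defect} and~\ref{th:micro} and Eq.~\ref{eq:mult} give $\sum_b\E|v_i(b)|\le4\Lambda\delta$. Fix an optimal renaming. If $T[i+x]\ne T[i+\pi(x)]$, then $x$ or $\pi(x)$ is one of its $\delta$ mismatches. Every position has one preimage under $\pi$ in expectation, so the expected number of such $x$ is at most $2\delta$. Thus $\sum_x\E|v_i(x)|\le\delta$.

For A.3, put $c'(x)=c(x)-\sum_{y:\,\pi(y)=x}c(y)$. Then
$$\langle c,v_i\rangle=\sum_{x\in O}h(T[i+x])\,c'(x)+\sum_{x\in O}c(T[i+x])\,g(\varphi(x))-\sum_bc(b)\sum_{s=1}^{|C_b|}g(t(b),s).$$
The first two sums are convolutions. When the window advances, at most two of the sizes $|C_b|$ change, each by one. So the last sum can be updated in constant time.
\end{proof}

The witness determines $\delta$ only roughly. To reach relative error $\varepsilon\in(0,1/2]$, we also need access to a good matching for each window. Put $\eta=1/\lceil10^4/\varepsilon\rceil$. We ask the following of a matching $M$.

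\begin{enumerate}[{B}.1-]
\item \textit{Near-optimality}: $\cost(M)\le(1+\varepsilon/2)\delta$.
\item \textit{Visible errors}: $w(a,b)\ge\eta|G_a|/2$ for every $(a,b)\in M$, and $\big||C_b|-|G_{M(b)}|\big|\le6D(b)/\eta$ for every $b$.
\item \textit{Locality}: Given $i$ and a symbol on either side, a query returns its partner in $M$, or reports that it has none, in time $2^{O(\eta^{-2}\log(1/\eta))}\log^2n$.
\end{enumerate}

\begin{theorem}\label{th:local}
There is a randomized preprocessing, taking $O(\eta^{-2}n\log n)$ time, with the following property. For each fixed window, with probability at least $0.98$, it determines a matching that satisfies conditions B.1 to B.3.
\end{theorem}

\begin{proof}
We store the sorted occurrence lists of all symbols. Two binary searches then give $|C_b|$ for any window, and constant-time access to the elements of $C_b$. Let $Q=\lceil2\eta^{-2}\ln(300n)\rceil$. For each $s\le m$, we store $Q$ independent uniform indices from $\{1,\ldots,s\}$. These select a sample from every cluster or class of size $s$. We also draw $r$ uniformly from $\{0,\ldots,R-1\}$, where $R=\eta^{-2}$. Queries use no further randomness.

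\emph{Estimated weights.} Let $\hat w(a,b)$ be $|C_b|$ times the fraction of the sample of $C_b$ that lies in $G_a$. Thus $\sum_a\hat w(a,b)=|C_b|$. We call the samples \emph{good} if
\begin{equation}
\label{eq:good}
|\hat w(a,b)-w(a,b)|\le\eta|C_b|/2\quad\text{for all } a,b,
\end{equation}
and the sample of $G_a$ meets $C_b$ whenever $w(a,b)\ge\eta|G_a|/2$. Only the at most $m$ pairs with $w(a,b)>0$ can violate these requirements. By Hoeffding's inequality and a union bound, the samples fail to be good with probability at most $m(2e^{-Q\eta^2/2}+e^{-Q\eta/2})\le0.01$. From now on, fix good samples.

Call an admissible pair \emph{retained} if $\hat w(a,b)\ge\eta\,\ell(a,b)$, and \emph{firm} if $\hat w(a,b)\ge\frac34\ell(a,b)$. By Eq.~\ref{eq:good}, a retained pair has $w(a,b)\ge\eta\,\ell(a,b)/2$, so each symbol lies in at most $2/\eta$ retained pairs. Likewise, firm pairs are solid. Let $H$ be the graph of retained pairs on the symbols that lie in no firm pair. If $b$ is a vertex of $H$, then $w(a,b)<\frac56\ell(a,b)$ for all admissible $(a,b)$. Together with Theorem~\ref{th:defect}(i), this gives
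\begin{equation}
\label{eq:mass}
D(b)\ge|C_b|/6\quad\text{for } b\in H,\qquad L:=\sum_{b\in H}|C_b|\le12\delta.
\end{equation}

\emph{The matching.} We run an auction on $H$, starting from the empty matching and prices $p_b=0$. Let $y_a$ be the maximum of $0$ and the values $\hat w(a,b)-p_b$ over the neighbours $b$ of $a$. In each round, every unmatched $a$ with $y_a>0$ bids for the first neighbour that attains $y_a$. Every $b$ that receives bids then releases its partner, if any, accepts its first bidder, and raises $p_b$ by $\eta|C_b|$. Here ``first'' refers to the order of the alphabet. Let $M_j$ be the matching after $j$ rounds. We take $M$ to be $M_r$ together with the firm pairs.

\emph{Condition B.1.} Prices never fall, and the price of $b$ is constant while $b$ keeps its partner. So, after $j$ rounds, every $(a,b)\in M_j$ satisfies $y_a+p_b\le\hat w(a,b)+\eta|C_b|$, and every unmatched $b$ has price zero. Also, $\hat w(a,b)\le y_a+p_b$ on every edge of $H$. Let $\mu$ be the maximum $\hat w$-weight of a matching of $H$. It follows that
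$$\mu\le\sum_ay_a+\sum_bp_b\le\hat w(M_j)+\eta L+U_j,$$
where $U_j$ is the sum of $y_a$ over the bidders of round $j+1$. In one round, the bidders for a given $b$ contribute at most $\sum_a\hat w(a,b)=|C_b|$ to this sum. Moreover, $b$ receives bids in at most $1/\eta$ rounds, because its price then reaches $|C_b|$. Hence $\sum_jU_j\le L/\eta$, and averaging over $r$ gives $\E\hat w(M_r)\ge\mu-2\eta L$. By Eq.~\ref{eq:good},
$$\E w(M_r)\ge\mu-\tfrac52\eta L.$$

By Theorem~\ref{th:defect}(ii), some optimal matching consists of the firm pairs and a matching $M'$ on the vertices of $H$. The non-retained pairs of $M'$ have total $\hat w$-weight at most
$$\eta\sum_{(a,b)\in M'}\ell(a,b)\le\eta\sum_{(a,b)\in M'}\big(|C_b|+|G_a\setminus C_b|\big)\le\eta(L+\delta).$$
So $w(M')\le\mu+\eta(L+\delta)+\eta L/2$. The nonnegative variable $\cost(M)-\delta=w(M')-w(M_r)$ therefore has expectation at most $4\eta L+\eta\delta\le49\eta\delta$. By Markov's inequality, it exceeds $\varepsilon\delta/2$ with probability at most $0.01$.

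\emph{Condition B.2.} All pairs of $M$ are retained, which gives the first statement. If $b$ lies in a firm pair, the second statement follows from Theorem~\ref{th:defect}(iii). If $b\in H$, then $|G_{M(b)}|\le|C_b|/\eta$, because a retained pair has $\eta|G_a|\le\hat w(a,b)\le|C_b|$. So $\big||C_b|-|G_{M(b)}|\big|\le|C_b|/\eta$, and Eq.~\ref{eq:mass} applies. If $b$ is absent from the window, both sides are zero.

\emph{Condition B.3.} The retained pairs at $b$, with their weights $\hat w$, can be read from the sample of $C_b$ in time $O(Q)$. To find those at $a$, we do the same for each text symbol met by the sample of $G_a$. This takes time $O(Q^2)$, and it finds them all because the samples are good. So the neighbours of a vertex in $H$ can be listed in time $O(Q^2/\eta)$.

Let the state of a vertex consist of its partner and, for a text symbol, its price. The bid of $a$ depends on the states within distance one. The new state of $b$ depends on its old state and its neighbours' bids, and the new state of $a$ depends on its neighbours' new states. Thus the state of a vertex after a round is determined by the previous states of the $O(\eta^{-3})$ vertices within distance three. A recursion of depth $r<\eta^{-2}$ answers the query within the stated time.
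\end{proof}

A query that exceeds its time bound is stopped and answered arbitrarily, so that the bound holds on every run. We can now prove the main result.

\begin{theorem}\label{th:main}
Given $P$, $T$ and $\varepsilon\in(0,1/2]$, a randomized algorithm computes numbers $\tilde\delta_0,\ldots,\tilde\delta_{n-m}$ in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,n\log^8n$ such that, with probability at least $1-n^{-2}$,
$$(1-\varepsilon)\delta_i\le\tilde\delta_i\le(1+\varepsilon)\delta_i\quad\text{for all } i.$$
\end{theorem}

\begin{proof}
If $\varepsilon<1/n$, the time bound allows us to solve Eq.~\ref{eq:delta} for every window. So assume $\varepsilon\ge1/n$, which keeps all numbers polynomially bounded. We describe a run that succeeds for each fixed window with probability at least $0.9$. The algorithm returns, for each window, the median of $O(\log n)$ independent runs. A run has four steps. Their random choices are independent of one another and are shared by all windows.

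\emph{Step 1: writing the cost as a sum.} Apply Theorem~\ref{th:local}, and suppose that $M$ satisfies B.1 to B.3. Define $f:{\cal I}\to\mathbb Z$ by
$$f(x)=\mathbf 1\big[P[x]\text{ has a partner in }M\text{ other than }T[i+x]\big],\quad f(b)=|C_b|-|G_{M(b)}|.$$
One query suffices to evaluate $f$ at an item. We have $\sum_xf(x)=\sum_{(a,b)\in M}(|G_a|-w(a,b))\le\cost(M)$ and $\sum_bf(b)=m-\sum_{(a,b)\in M}|G_a|$. With Eq.~\ref{eq:symdiff} and B.1, this gives
\begin{equation}
\label{eq:sum}
\sum_{e\in{\cal I}}f(e)=\cost(M),\qquad\sum_{e\in{\cal I}}|f(e)|\le3\,\cost(M)\le6\delta.
\end{equation}
If $f(x)=1$, then by B.2 at least a fraction $\eta/2$ of the cluster of $x$ lies outside the class of $x$. For a symbol, B.2 gives $D(b)/6\ge\eta|f(b)|/36$. So, by A.1, a fresh witness $v$ satisfies
\begin{equation}
\label{eq:visible}
\Pr\big[|v(e)|\ge\eta|f(e)|/36\big]\ge\eta/4\quad\text{for every } e\in{\cal I}.
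\end{equation}

\emph{Step 2: a rough estimate.} Draw a witness $v$ and an independent multiplier vector $g'$ indexed by ${\cal I}$, and compute $|\langle g',v\rangle|$ for all windows by A.3. Let $Y$ be $1728$ times the sum of $4320$ independent copies of this number. If $Y=0$, the run returns $0$. By A.2 this always happens when $\delta=0$, so assume $\delta>0$.

Put $\Delta=\sum_bD(b)$, and let $V$ be the sum of $D(b)$ over the symbols with $|v(b)|\ge D(b)/6$. Then $V\le\Delta$, and $\E V\ge\Delta/72$ by A.1. So $V\ge\Delta/144$ with probability at least $1/144$, and in that case $\|v\|_1\ge V/6\ge\delta/1728$ by Theorem~\ref{th:defect}(i). By Eq.~\ref{eq:mult}, each copy is at least $\delta/1728$ with probability at least $1/864$. Hence $\Pr[Y<\delta]\le e^{-5}<0.01$. On the other hand, each copy has expectation at most $5\Lambda^2\delta$, by Eq.~\ref{eq:mult} and A.2. So $\Pr[Y>c_0\Lambda^2\delta]\le0.01$, where $c_0=500\cdot1728\cdot4320$. Set $\tau=\eta^2Y/(c_0\Lambda^2)$. With probability at least $0.98$,
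\begin{equation}
\label{eq:tau}
\frac{\eta^2\delta}{c_0\Lambda^2}\le\tau\le\eta^2\delta.
\end{equation}
We fix such an outcome.

\emph{Step 3: the sample.} Draw an independent priority $W_e$ for every item. Call $e$ \emph{selected} if $W_e|f(e)|\ge\tau$. The probability $\alpha_e$ of this event can be computed from $f(e)$ and $\tau$. Since $\tau\le2^\Lambda$, Eq.~\ref{eq:priority} gives $\alpha_e\ge\min(1,|f(e)|/(2\tau))$. Consider
$$Z=\sum_{e\text{ selected}}f(e)/\alpha_e .$$
By Eqs.~\ref{eq:sum} and~\ref{eq:tau}, $\E Z=\cost(M)$ and
$$\mathrm{Var}\,Z=\sum_{e:\,f(e)\ne0}f(e)^2\Big(\frac1{\alpha_e}-1\Big)\le2\tau\sum_e|f(e)|\le12\eta^2\delta^2 .$$
By Chebyshev's inequality, $|Z-\cost(M)|\le\varepsilon\delta/2$ with probability at least $0.99$, and then $|Z-\delta|\le\varepsilon\delta$ by B.1. Furthermore, A.2, Eq.~\ref{eq:priority} and Markov's inequality show that, with probability at least $0.99$,
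\begin{equation}
\label{eq:S}
\sum_eW_e\,\E|v(e)|\le500\Lambda^2\delta,
\end{equation}
where the expectation is over a fresh witness only. We fix priorities with both properties. To compute $Z$, it remains to find the selected items.

\emph{Step 4: listing the sample.} Label the items by distinct $\Lambda$-bit strings, and put $K=144000\,c_0\Lambda^4/\eta^4$. In one \emph{trial}, we draw a fresh witness $v$ and keep each item independently with probability $1/K$. For every bit position $j$ and every $\beta\in\{0,1\}$, we compute the sum $S_{j,\beta}$ of $W_ev(e)$ over the kept items whose $j$-th bit is $\beta$. The coefficients do not depend on the window, so $2\Lambda$ applications of A.3 give these sums for all windows. For each window, the trial proposes the label whose $j$-th bit is a value of $\beta$ maximizing $|S_{j,\beta}|$. A label that belongs to no item is discarded.

Suppose that $e$ is kept and that $W_e|v(e)|$ exceeds the sum $B_e$ of $W_{e'}|v(e')|$ over the other kept items. By the triangle inequality, for every $j$ the sum containing $e$ has the strictly larger absolute value. So $e$ is proposed.

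Now let $e$ be selected. By Eq.~\ref{eq:visible}, $W_e|v(e)|\ge\eta\tau/36$ with probability at least $\eta/4$. By Eqs.~\ref{eq:tau} and~\ref{eq:S},
$$\Pr\Big[B_e\ge\frac{\eta\tau}{36}\Big]\le\frac{500\Lambda^2\delta}{K}\cdot\frac{36c_0\Lambda^2}{\eta^3\delta}=\frac\eta8 .$$
Whether $e$ is kept is independent of $v$ and $B_e$. Hence a trial proposes $e$ with probability at least $\eta/(8K)$. After $\lceil(8K/\eta)\ln(200n)\rceil$ independent trials, all selected items have been proposed with probability at least $0.99$. We remove duplicates, evaluate $f$ on each proposed item, and discard those that are not selected. The run returns the sum of $f(e)/\alpha_e$ over the rest, which is $Z$.

The failure probabilities add up to at most $0.07$. There are $O(\eta^{-5}\log^5n)$ trials. Each takes $O(n\log^2n)$ time and leads to at most one query per window. A run therefore takes time $2^{O(\eta^{-2}\log(1/\eta))}n\log^7n$, and the repetitions add a factor $O(\log n)$.
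\end{proof}

Our last result shows that the approximation is essential. The reduction places a different pair of vectors in each entry of the table $w(a,b)$.

\begin{theorem}\label{th:lower}
Assume OVH, and fix $0<\kappa\le1/2$ and $\gamma>0$. No bounded-error randomized algorithm computes all the $\delta_i$ exactly in time $O(nm^{2\kappa-\gamma})$, even on instances with $n=2m$, at most $m^\kappa$ symbols and no static symbols.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. We may assume $\gamma<2\kappa$. Let $\cal U$ and ${\cal V}=\{v_0,\ldots,v_{N-1}\}$ be sets of $N$ vectors in $\{0,1\}^d$, with $d\ge2$ and $N$ large. Writing a bar for the complement, put $u'=(u,\bar u)$ and $v'=(\bar v,\mathbf 1)$ in $\{0,1\}^{2d}$. Then $\langle u',v'\rangle=d-\langle u,v\rangle$. Let $q=\lfloor N^\kappa/5\rfloor$. We cover $\cal U$ by $\lceil N/q^2\rceil$ groups of $q^2$ vectors, and build one instance for each group $u_0,\ldots,u_{q^2-1}$.

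The pattern has $N$ blocks and the text has $2N$ blocks, numbered from zero. A block has length $9d$. It begins with a \emph{data field} of length $2d$, followed by a \emph{reserve field} of length $d-1$.
\begin{itemize}
\item For $j<q^2$, pattern block $j$ has the symbol $a_{\lfloor j/q\rfloor}$ at the positions of its data field where $u_j'$ is $1$. If $q$ divides $j$, this symbol also fills its reserve field. All other positions of the pattern hold $\#$.
\item Text block $k$ has the symbol $b_{k\bmod q}$ at the positions of its data field where $v'_{k\bmod N}$ is $1$. The symbol $c_{\lfloor k/q\rfloor\bmod q}$ fills its reserve field. All other positions of the text hold $\diamond$.
\end{itemize}
Thus $m=9dN$ and $n=2m$, and there are at most $3q+2\le m^\kappa$ symbols, all of them parameters.

Consider the window $i=9ds$, where $0\le s<N$. It aligns pattern block $j$ with text block $s+j$. We have $w(\#,\diamond)\ge2m/3$, so by Theorem~\ref{th:defect}(ii) some optimal matching contains $(\#,\diamond)$. The remaining weights are as follows. For $0\le r,t<q$, exactly one $j$ satisfies $\lfloor j/q\rfloor=r$ and $s+j\equiv t\pmod q$, and for this $j$,
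$$w(a_r,b_t)=d-\langle u_j,v_{(s+j)\bmod N}\rangle.$$
Also, $w(a_r,c_t)$ is $d-1$ if $t\equiv\lfloor s/q\rfloor+r\pmod q$, and zero otherwise.

The pairs $(a_r,c_t)$ of weight $d-1$ form a matching of weight $q(d-1)$. If no aligned pair of vectors is orthogonal, all the remaining weights are at most $d-1$, so this matching is the best possible. Otherwise some $w(a_r,b_t)$ equals $d$, and rematching $a_r$ to $b_t$ improves it. Therefore some aligned pair is orthogonal if and only if
$$\delta_i<m-w(\#,\diamond)-q(d-1).$$
One convolution gives $w(\#,\diamond)$ for all windows. As $s$ varies, every vector of the group is aligned with every vector of $\cal V$. Running the algorithm $O(\log N)$ times per group to reduce its error, we solve the Orthogonal Vectors instance in time
$$O\big(N^{1-2\kappa}(dN)^{1+2\kappa-\gamma}\log N\big)=N^{2-\gamma}d^{O(1)}\log N,$$
which contradicts OVH.
\end{proof}

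With $\kappa=1/2$, Theorem~\ref{th:lower} excludes time $O(nm^{1-\gamma})$ for every alphabet of at least $\sqrt m$ symbols. On the same instances, Theorem~\ref{th:main} attains any fixed relative error in near-linear time.

\section{Conclusions}
\label{sec:conclusion}

We have given a near-linear approximation scheme for the parameterized distances between a pattern and all windows of a text, over arbitrary alphabets of static symbols and parameters. It rests on the ranked micro-objects transformation, which turns the identity defect of a class into the norm of a vector accessible through convolutions. We have also shown, under OVH, that the exact problem has complexity $n\cdot\min(\sigma^2,m)^{1\pm o(1)}$ when $\sigma=m^{\Omega(1)}$. The answer to the question of Saha et al.\ is thus that renaming makes exact computation polynomially harder, conditionally on OVH, whereas approximation at any fixed accuracy remains near-linear.

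We have not optimized the constants or the logarithmic factors. The main question left open is the dependence on $\varepsilon$. Its exponential part comes only from the local simulation in Theorem~\ref{th:local}, and known lower bounds for local matching algorithms \cite{BRR} suggest that a polynomial dependence would need a different method. A second question concerns two-dimensional strings, for which the last sum in the proof of Theorem~\ref{th:witness} no longer has an evident constant-time update.

\end{document}
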